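\documentclass{amsart}
\usepackage{amssymb}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{{\rm d}}
\DeclareMathOperator{\rank}{rank}

\title{Learning Long Paths from Third Order Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pfeffer, Seigal and Sturmfels showed that a piecewise linear path in $\RR^d$ with $m \leq d$ independent steps is determined by its third order signature tensor. We extend this to generic paths with quadratically many steps. Let $\lambda_d = d(d+1)(2d+1)/6$. For all $d \geq 2$ and all $m$, the third signatures of paths with $m$ steps form a variety of dimension $\min(md,\lambda_d)$. A generic such path is uniquely recoverable whenever $(m+1)d \leq \lambda_d+1$, which is within one step of the limit imposed by dimension. For piecewise linear paths at order three, this proves the dimension conjecture of Am\'endola, Friz and Sturmfels, and it proves their identifiability conjecture for all but at most one $m$ in each dimension.
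\end{abstract}

\maketitle

\section{Introduction}

When a geometric object is stored as a tensor, a count of parameters limits how complex the object can be if we hope to get it back. Whether recovery is possible all the way up to that limit is a much more delicate question. This article studies that question for piecewise linear paths and their signature tensors of order three.

The signature of a path, which goes back to Chen \cite{C}, is the sequence of its iterated integrals. Am\'endola, Friz and Sturmfels \cite{AFS} introduced the algebraic varieties traced out by these tensors. The third signatures of all paths in $d$-space form a variety of dimension
$$ \lambda_d \,\,=\,\, \frac{d(d+1)(2d+1)}{6}, $$
while a path with $m$ linear steps has $md$ parameters. Conjectures 6.10 and 6.12 of \cite{AFS} predict that this count is the only obstruction. At order three, they say that such paths give a variety of dimension $\min(md,\lambda_d)$, and that a generic path is uniquely recoverable if $md < \lambda_d$. Thus one expects to learn paths with about $d^2/3$ steps.

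The closest earlier result is due to Pfeffer, Seigal and Sturmfels \cite[Theorem 6.2 and Corollary 6.3]{PSS}. They proved unique recovery for $m \leq d$ linearly independent steps, by computing the stabilizer of a core tensor under congruence. Schmitz \cite{Sch} refined their argument and obtained a fast exact algorithm for $m=d$. Lotter and Prei{\ss} \cite{LP} determined the linear relations among signature tensors of paths with $m$ steps. For $m>d$ the generic paths no longer form a single orbit, so a stabilizer does not decide the question. In that range we know only of computations in small cases \cite{AFS, ALS, PSS}.

We prove that the dimension equals $\min(md,\lambda_d)$ without exception, and that generic paths are uniquely recoverable for
$$ m \,\,\leq\,\, \frac{(d+1)(2d+1)}{6} \,-\, 1 \,+\, \frac1d . $$
In $\RR^{100}$ this raises the number of steps from $100$ to $3382$, and recovery is impossible from $3384$ steps on. The bound covers the whole conjectured range $md<\lambda_d$ if $d \leq 3$ or if $d$ is coprime to $6$. For each other $d$ one value of $m$ remains. For that value we show that there are finitely many solutions, but we do not prove uniqueness. Polynomial paths, which also appear in the conjectures of \cite{AFS}, are not treated here.

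Two ideas are borrowed from the theory of secant varieties. Our induction on $d$ places most vertices of the path in a hyperplane. It is modeled on the Horace method of Alexander and Hirschowitz \cite{AH} and its differential version; see \cite{BO} for an exposition. The difficulty in our setting is that the vertices of a path do not act independently, since each is tied to its neighbors. The second idea is to deduce uniqueness for $m$ terms from a rank statement for $m+1$ terms, as Casarotti and Mella \cite{CM} and Massarenti and Mella \cite{MM} do for secant varieties. No theorem from these sources is needed in our proofs, and no computer calculation is used.

Here is the plan. Section~\ref{sec2} fixes notation and states the two main theorems. In Section~\ref{sec3} we express the Jacobian of the signature map by linear conditions on closed $2$-forms. Section~\ref{sec4} contains the linear algebra for the induction step, and Section~\ref{sec5} carries out the induction. In Section~\ref{sec6} we pass from the rank of the Jacobian to unique recovery.

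\section{Piecewise Linear Paths and their Signatures}
\label{sec2}

Fix $d \geq 2$ and put $V = \CC^d$. A matrix $X \in \CC^{d \times m}$ with columns $v_1,\ldots,v_m$ represents the path with steps $v_j$ and vertices $x_j = v_1+\cdots+v_j$, where $x_0=0$. By Chen's formula, its signature up to order three is
$$ \varphi_m(X) \,\,=\,\, \exp(v_1)\exp(v_2)\cdots\exp(v_m). $$
The product is taken in the tensor algebra of $V$, truncated after degree three. The entries $\sigma_i,\sigma_{ij},\sigma_{ijk}$ of $\varphi_m(X)$ are the iterated integrals of the path. The component of degree three is the \emph{third signature} $\sigma^{(3)}(X)$. In the notation of \cite{PSS} it equals $[\![C_{\rm axis};X,X,X]\!]$.

We write $\mathcal{L}_{d,3,m} \subset V^{\otimes 3}$ for the Zariski closure of the image of $\sigma^{(3)}$. This affine variety lies in the \emph{universal variety} $\mathcal{U}_{d,3}$ of all third signatures, which is irreducible of dimension $\lambda_d$ by \cite[Theorem 6.1]{AFS}; see also \cite[Proposition 2.2]{PSS}. A property holds for \emph{generic} $X$ if it holds on a non-empty Zariski open set. It then holds for all real $X$ outside a proper algebraic subset. The following are our main results.

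\begin{theorem}\label{thm:dim}
For all $d \geq 2$ and $m \geq 1$, the variety $\mathcal{L}_{d,3,m}$ has dimension $\min(md,\lambda_d)$.
\end{theorem}

\begin{theorem}\label{thm:id}
Suppose that $(m+1)d \leq \lambda_d+1$, and let $X \in \CC^{d \times m}$ be generic. The solutions $Y \in \CC^{d \times m}$ of $\sigma^{(3)}(Y) = \sigma^{(3)}(X)$ are the three matrices $\eta X$ with $\eta^3=1$. In particular, if $X$ is real then $Y=X$ is the only real solution.
\end{theorem}

The inequality in Theorem~\ref{thm:id} holds for all $m \leq d$. In that case the matrices of rank $m$ form one ${\rm GL}(V)$-orbit, so the conclusion holds for each of them. This is \cite[Corollary~6.3]{PSS}. For $m>d$ one cannot replace ``generic'' by ``of full rank'', because a step can be subdivided in many ways. Table~\ref{tab:range} compares the bounds.

\begin{table}[h]
\begin{tabular}{|l|r|r|r|r|r|r|r|r|}
\hline
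dimension $d$ & 2 & 3 & 4 & 5 & 6 & 7 & 10 & 100 \\ \hline
unique, by \cite{PSS} & 2 & 3 & 4 & 5 & 6 & 7 & 10 & 100 \\ \hline
unique, by Theorem \ref{thm:id} & 2 & 4 & 6 & 10 & 14 & 19 & 37 & 3382 \\ \hline
finite, by Theorem \ref{thm:dim} & 2 & 4 & 7 & 11 & 15 & 20 & 38 & 3383 \\ \hline
\end{tabular}
\medskip
\caption{The largest number of steps covered by the general theorem of \cite{PSS} and by our two theorems. The last row cannot be increased.}
\label{tab:range}
\end{table}

The following known fact \cite[Section 6]{AFS} lets us work with $\varphi_m$ in place of $\sigma^{(3)}$.

\begin{lemma}\label{lem:shuffle}
If $x_m \neq 0$ and $\sigma^{(3)}(Y) = \sigma^{(3)}(X)$, then $\varphi_m(\eta^{-1}Y) = \varphi_m(X)$ for some $\eta$ with $\eta^3=1$. Hence the images of $\varphi_m$ and $\sigma^{(3)}$ have the same dimension.
\end{lemma}

\begin{proof}
The symmetrization of $\sigma^{(3)}(X)$ is $\frac16 x_m^{\otimes 3}$. It determines the first signature $x_m$ up to a third root of unity. The second signature is then determined by the shuffle relations $\sigma_i\sigma_{jk} = \sigma_{ijk}+\sigma_{jik}+\sigma_{jki}$, for any index $i$ with $\sigma_i \neq 0$.
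\end{proof}

\section{The Jacobian and Closed Two-Forms}
\label{sec3}

Let $\mathcal{W}(V)$ be the space of closed $2$-forms on $V$ whose coefficients are polynomials of degree at most one. Exterior differentiation identifies it with the $1$-forms having coefficients of degree at most two, modulo exact forms. Its dimension is therefore
$$ N_d \,\,=\,\, d\binom{d+2}{2} - \binom{d+3}{3} + 1 \,\,=\,\, \frac{d(d-1)(2d+5)}{6} \,\,=\,\, \lambda_d - d. $$
We write $\Omega_x$ for the value of $\Omega \in \mathcal{W}(V)$ at the point $x$. Two points $x,y$ and a vector $w$ define a linear functional on $\mathcal{W}(V)$, namely
$$ \mu(x,y)(w) \,\,=\,\, \Omega_{(2x+y)/3}(w,\,y-x). $$
Consider a sequence ${\bf x} = (x_0,x_1,\ldots,x_{M+1})$ in $V$. To each of its $M$ \emph{interior points} $x_1,\ldots,x_M$ we attach the functionals
$$ E_j(w) \,\,=\,\, \mu(x_j,x_{j+1})(w) \,-\, \mu(x_j,x_{j-1})(w). $$
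As $w$ runs over a basis of $V$, these are the rows of an $Md \times N_d$ matrix $E({\bf x})$. Its rank does not change when ${\bf x}$ is translated or reversed.

\begin{lemma}\label{lem:jac}
The Jacobian of $\varphi_m$ at $X$ has rank $\,d + \rank E(x_0,\ldots,x_m)$.
\end{lemma}

\begin{proof}
Let $\gamma$ be the path, with coordinates $\gamma_1,\ldots,\gamma_d$. We have
$$ \int \gamma_i\,\dd\gamma_j = \sigma_{ij}, \qquad \int \gamma_i\gamma_j\,\dd\gamma_k = \sigma_{ijk}+\sigma_{jik}, \qquad \sigma_{ijk} = \sigma_k\sigma_{ij} - \int \gamma_i\gamma_k\,\dd\gamma_j . $$
So $\varphi_m(X)$ and the integrals $\int_\gamma\omega$, over all $1$-forms $\omega$ with coefficients of degree at most two, are polynomial functions of each other. A variation $(w_1,\ldots,w_m)$ of the vertices thus lies in the kernel of the Jacobian if and only if $w_m=0$ and it fixes all these integrals to first order.

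Put $\Omega = \dd\omega$. With both endpoints fixed, the first variation of $\int_\gamma \omega$ is $\int \Omega_\gamma(\delta\gamma,\dot\gamma)$. Since $\Omega$ has affine coefficients,
$$ \int_0^1 (1-\theta)\,\Omega_{x+\theta(y-x)}(w,y-x)\,\dd\theta \,\,=\,\, \tfrac12\,\mu(x,y)(w). $$
Hence the first variation equals $\frac12\sum_{j=1}^{m-1}E_j(w_j)$. The kernel of the Jacobian is the space of linear relations among the rows of $E$, and it has dimension $(m-1)d - \rank E$.
\end{proof}

Let $\rho_d(M)$ be the rank of $E({\bf x})$ for a generic sequence with $M$ interior points. Let $\rho'_d(M)$ be its rank for a sequence that is generic subject to $x_0=x_1$. In the latter case $E_1(x_2-x_1)=0$, so $\rho'_d(M) \leq Md-1$. Both main theorems will follow from the next statement.

\begin{theorem}\label{thm:rank}
For all $d \geq 2$ and $M \geq 1$ we have
$$ \rho_d(M) \,=\, \min(Md,\,N_d) \qquad \text{and} \qquad \rho'_d(M) \,=\, \min(Md-1,\,N_d). $$
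\end{theorem}

\begin{example}[$d=2$]\label{ex:plane} \rm
Here $N_2=3$, and $\Omega$ is the area form times an affine function $f$. If $x_{j-1},x_j,x_{j+1}$ are not collinear, then $E_j=0$ says that $f$ vanishes at the two points $(2x_j+x_{j\pm1})/3$. If $x_0=x_1 \neq x_2$, then $E_1=0$ says that $f$ vanishes at $(2x_1+x_2)/3$. Thus $\rho_2(1)=2$ and $\rho'_2(1)=1$. The points $(2x_1+x_2)/3$, $(2x_2+x_1)/3$ and $(2x_2+x_3)/3$ are in general not collinear, so $\rho'_2(M)=\rho_2(M)=3$ for $M \geq 2$. This proves Theorem~\ref{thm:rank} in the plane.
\end{example}

We shall often use semicontinuity in the following form. If a matrix depends rationally on parameters in an affine space, then its generic rank is at least the rank of any limit of specializations, taken after invertible row and column operations.

\section{One-Forms along Chains}
\label{sec4}

In this section $H=\CC^n$, and $\alpha$ ranges over the $1$-forms on $H$ with affine coefficients. This space has dimension $n^2+n$. We write $\alpha_x \in H^*$ for the value at $x$, and
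$$ A(u,w) \,=\, \alpha_{x+u}(w)-\alpha_x(w) $$
for the linear part. For points $x,y \in H$, a vector $w \in H$ and scalars $h,h'$, we define three functionals of $\alpha$:
\begin{align*}
\ell(x,y) &\,=\, \alpha_{(2x+y)/3}(y-x), \\
D(x,h;y,h')(w) &\,=\, 3(h'-h)\,\alpha_x(w) + (h+2h')\,A(y-x,w) - (2h+h')\,A(w,y-x), \\
R(x,y)(w) &\,=\, D(x,0;y,1)(w) \,=\, \alpha_x(w)+2\alpha_y(w)-A(w,y-x).
\end{align*}
They will reappear in Section~\ref{sec5} as components of $\mu$. Note that
\begin{equation}\label{eq:basic}
R(x,y)(y-x) = 3\,\ell(x,y) \quad\text{and}\quad
\langle\, \ell(x,y),\,\ell(y,x)\,\rangle = \langle\, \alpha_x(y-x),\,\alpha_y(y-x)\,\rangle ,
\end{equation}
where the brackets denote linear span. If $x,y,z$ are consecutive points of a sequence, then the \emph{normal functional} at $y$ is $\nu(y) = \ell(y,z)-\ell(y,x)$.

A \emph{chain} is a sequence $p_0,\ldots,p_s$ in $H$. Its steps are $b_i = p_i-p_{i-1}$. We say that $\alpha$ \emph{vanishes on the chain} if $\alpha_{p_i}(b_j)=0$ for all $i$ and $j$. This means that the pullback of $\alpha$ to the affine span of the chain is zero. We give two criteria for this.

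\begin{lemma}\label{lem:chain1}
If $R(p_{i-1},p_i)(b_j)=0$ and $\ell(p_i,p_{i-1})=0$ for all $1 \leq i,j \leq s$, then $\alpha$ vanishes on the chain $p_0,\ldots,p_s$.
\end{lemma}

\begin{proof}
The case $s=0$ is empty. By induction, $\alpha$ vanishes on $p_1,\ldots,p_s$. Put $f_j = \alpha_{p_j}(b_1)$. By \eqref{eq:basic} we have $f_0=f_1=0$. For $j \geq 2$, the hypotheses give
\begin{align*}
0 \,=\, R(p_0,p_1)(b_j) &\,=\, -A(b_1,b_j) - (f_j-f_{j-1}), \\
0 \,=\, R(p_{j-1},p_j)(b_1) &\,=\, -A(b_1,b_j) + f_{j-1}+2f_j .
\end{align*}
Subtracting shows that all $f_j$ are zero. Then $\alpha_{p_0}(b_j) = -A(b_1,b_j)=0$ for $j \geq 2$.
\end{proof}

Next we give each point $p_i$ a \emph{height} $h_i \in \CC$. We set $D_0 = D(p_0,h_0;p_1,h_1)$ and
$$ D_i \,=\, D(p_i,h_i;p_{i+1},h_{i+1}) - D(p_i,h_i;p_{i-1},h_{i-1}) \qquad \text{for } 0<i<s. $$
Written out, this is
\begin{equation}\label{eq:Di}
\begin{aligned}
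D_i(w) \,=\,\, & 3(h_{i+1}-h_{i-1})\,\alpha_{p_i}(w) + (h_i+2h_{i+1})A(b_{i+1},w) - (2h_i+h_{i+1})A(w,b_{i+1}) \\
& + (h_i+2h_{i-1})A(b_i,w) - (2h_i+h_{i-1})A(w,b_i).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:chain2}
Let $s \geq 1$, let $h_0=0$, and let $h_1,\ldots,h_s$ be generic. Then every functional $\alpha_{p_i}(b_j)$ is a linear combination of
\begin{equation}\label{eq:chain2}
D_i(b_j), \quad \nu(p_i), \quad \alpha_{p_s}(b_j), \quad \ell(p_s,p_{s-1}) \qquad (0<i<s,\,\, 1 \leq j \leq s).
\end{equation}
The coefficients are rational functions of the heights and do not depend on the points.
\end{lemma}

\begin{proof}
The list \eqref{eq:chain2} has $s(s+1)$ members. It is obtained from the $s(s+1)$ functionals $\alpha_{p_i}(b_j)$ by a square matrix whose entries are polynomials in $h_0,\ldots,h_s$ alone. We must show that this matrix is invertible. To this end, take affinely independent points in a space of dimension $s$, and suppose that $\alpha$ is annihilated by \eqref{eq:chain2}. We claim that $\alpha$ vanishes on the chain. For $s=1$ this is immediate.

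Let $s \geq 2$. The determinant for the shorter chain $p_1,\ldots,p_s$ is a polynomial in $h_1,\ldots,h_s$. By induction it is not identically zero for $h_1=0$, so it is non-zero for generic heights. Hence $\alpha$ vanishes on $p_1,\ldots,p_s$. Put $f_j=\alpha_{p_j}(b_1)$. For $j \geq 2$, the equation $D_1(b_j)=0$ now reads
\begin{equation}\label{eq:factor2}
A(b_1,b_j) \,=\, 2A(b_j,b_1) \,=\, 2(f_j-f_{j-1}).
\end{equation}
Set $W_i = h_{i+1}f_i - h_if_{i+1}$. Substituting \eqref{eq:factor2} into \eqref{eq:Di} yields
$$ D_1(b_1) = 3W_1 + h_1(2f_1+f_0) \qquad\text{and}\qquad D_i(b_1) = 3(W_i+W_{i-1}) \quad \text{for } 1<i<s. $$
Moreover, $2f_1+f_0 = 3\nu(p_1)=0$. Therefore $W_1=\cdots=W_{s-1}=0$, which says that $f_i/h_i$ is the same for all $i \geq 1$. Since $f_s=0$, we get $f_1=\cdots=f_s=0$, and then $f_0=0$. Finally, \eqref{eq:factor2} gives $\alpha_{p_0}(b_j) = -A(b_1,b_j)=0$ for $j \geq 2$.
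\end{proof}

We now join two chains by $L$ further points. Fix integers $s,t,L \geq 0$ such that $k = n-1-s-t$ is non-negative, and consider a sequence in $H$ of the form
\begin{equation}\label{eq:seq}
p_s,\,p_s,\,p_{s-1},\ldots,p_0,\,\,c_1,\ldots,c_L,\,\,q_0,\ldots,q_{t-1},\,q_t,\,q_t .
\end{equation}
Both ends are repeated, so there are $L+s+t+2$ interior points. Let $\mathcal{F}$ consist of the normal functionals at all these points, together with
$$ \alpha_{p_s}(w), \quad R(p_{i-1},p_i)(w), \quad R(q_{j-1},q_j)(w) \qquad (1 \leq i \leq s,\,\, 1 \leq j \leq t), $$
where $w$ runs over a basis of $H$. Lemma~\ref{lem:chain1} forces $s$ linear relations in $\mathcal{F}$. The number of members of $\mathcal{F}$, less $s$, equals
$$ F \,=\, (s+t+1)n+L+t+2 . $$

\begin{proposition}\label{prop:residual}
Let the points in \eqref{eq:seq} be generic. Suppose that $L \geq 2k$, and that either $s \geq 1$, or else $k \geq 1$ and $n \geq 3$.
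\begin{itemize}
\item[(i)] The rank of $\mathcal{F}$ is at least $\min(F,\,n^2+n)$.
\item[(ii)] If $L>2k$ and $F>n^2+n$, then $\mathcal{F}$ with $\nu(q_t)$ removed has rank $n^2+n$.
\end{itemize}
Part {\rm (i)} also holds for $(n,s,t,L)=(2,0,0,1)$.
\end{proposition}

\begin{proof}
Choose $p_0,\ldots,p_s$, $q_0,\ldots,q_t$ and auxiliary points $y_1,\ldots,y_k$ so that these $n+1$ points form an affine basis of $H$. Put $y_0=p_0$ and $y_{k+1}=q_0$. Let $b'_j=q_j-q_{j-1}$, and let $U$ be the span of $b'_1,\ldots,b'_t$. By \eqref{eq:basic}, the span of $\mathcal{F}$ is generated by two groups of functionals:
\begin{gather}
\alpha_{p_s}(w), \quad R(p_{i-1},p_i)(w), \quad \ell(p_i,p_{i-1}), \quad R(q_{j-1},q_j)(w), \quad \ell(q_j,q_{j-1}), \label{eq:tails} \\
\ell(p_0,c_1), \quad \nu(c_1),\,\ldots,\,\nu(c_L), \quad \ell(q_0,c_L). \label{eq:middle}
\end{gather}
For $L=0$ the second group is $\ell(p_0,q_0),\,\ell(q_0,p_0)$. Let $K$ be the common kernel of \eqref{eq:tails}. If $t \geq 1$, let $K^+$ be the common kernel when $\ell(q_t,q_{t-1})$ is left out. If $t=0$, let $K^+=K$.

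\smallskip
\emph{Step 1: Coordinates on $K$.} We claim that the map $\alpha \mapsto (\alpha_{y_1},\ldots,\alpha_{y_{k+1}})$ is injective on $K^+$. Let $\alpha \in K^+$ be in its kernel. Then $\alpha_{p_s}$, $\alpha_{q_0}$ and $\alpha_{y_1},\ldots,\alpha_{y_k}$ are zero. For all $w \in H$ we get $A(y_i-p_s,w)=0$ for $1 \leq i \leq k+1$, and the equations $R=0$ become
$$ A(b_i,w)+A(w,b_i) = -3\sum_{l>i}A(b_l,w), \qquad 2A(b'_j,w)-A(w,b'_j) = -3\sum_{l<j}A(b'_l,w). $$
Let $e_1,\ldots,e_n$ be the ordered basis $y_1-p_s,\ldots,y_{k+1}-p_s,\,b_s,\ldots,b_1,\,b'_1,\ldots,b'_t$. Our equations have the form
$$ A(e_i,w) - \kappa_i A(w,e_i) \,=\, \text{a linear combination of } A(e_1,w),\ldots,A(e_{i-1},w), $$
where $\kappa_i$ is $0$, $-1$ or $\frac12$ on the three parts of the basis. We show $A(e_i,e_j)=0$ by induction on $i+j$. The induction hypothesis gives $A(e_i,e_j)=\kappa_iA(e_j,e_i)=\kappa_i\kappa_jA(e_i,e_j)$. This suffices unless $\kappa_i=\kappa_j=-1$. In that case $e_i$ and $e_j$ are steps of the first chain, and Lemma~\ref{lem:chain1} applies. Hence $A=0$ and $\alpha=0$, as claimed.

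By Lemma~\ref{lem:chain1}, each $\alpha \in K$ vanishes on both chains, so $\alpha_{q_0}$ is zero on $U$. The same lemma shows that the $s$ functionals $\alpha_{p_s}(b_j)$ in \eqref{eq:tails} are redundant. Therefore
$$ \dim K \,\geq\, n^2+n-(n-s)-(s+t)(n+1) \,=\, (k+1)n-t. $$
It follows that evaluation at $y_1,\ldots,y_{k+1}$ is an isomorphism
\begin{equation}\label{eq:iso}
K \,\simeq\, (H^*)^k \oplus (H/U)^* .
\end{equation}
In particular $F = {\rm codim}\,K+L+2$. To prove (i), we must choose $c_1,\ldots,c_L$ so that \eqref{eq:middle} has rank $\min(L+2,\dim K)$ on $K$.

\smallskip
\emph{Step 2: Clusters.} Write $L-2k = a_1+\cdots+a_{k+1}$ with integers $a_i \geq 0$. We arrange $c_1,\ldots,c_L$ in consecutive clusters that shrink to $y_1,\ldots,y_{k+1}$ as a parameter $\delta$ tends to zero.

For $1 \leq i \leq k$ and $a=a_i$, the cluster at $y_i$ consists of $a+2$ points $z_0,\ldots,z_{a+1}$, where $z_0=y_i$ and $z_j-z_{j-1}=\delta u_j$. Its normal functionals have the limits
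$$ \nu(z_0) \to -\ell(y_i,y_{i-1}), \qquad \nu(z_{a+1}) \to \ell(y_i,y_{i+1}), \qquad \delta^{-1}\nu(z_j) \to \alpha_{y_i}(u_j+u_{j+1}) $$
for $1 \leq j \leq a$. The last cluster consists of $a=a_{k+1}$ points $z_0,\ldots,z_{a-1}$, where $z_j-z_{j-1}=\delta u_j$ and $z_a$ stands for $q_0$. If $a \geq 1$, then
$$ \nu(z_0) \to -\ell(q_0,y_k), \qquad \delta^{-1}\nu(z_j) \to \alpha_{q_0}(u_j+u_{j+1}), \qquad \delta^{-1}\ell(q_0,c_L) \to -\alpha_{q_0}(u_a) $$
for $0<j<a$. If $a=0$, then $\ell(q_0,c_L) \to \ell(q_0,y_k)$. In all cases $\ell(p_0,c_1) \to \ell(y_0,y_1)$.

The numbers $a_i$ and the vectors $u_j$ in each cluster are at our disposal. By \eqref{eq:basic}, the rescaled limit of \eqref{eq:middle} is thus equivalent to the $2k+2$ functionals
\begin{equation}\label{eq:forced}
\alpha_{y_{i-1}}(y_i-y_{i-1}), \quad \alpha_{y_i}(y_i-y_{i-1}) \qquad (1 \leq i \leq k+1),
\end{equation}
together with $L-2k$ functionals $\alpha_{y_i}(u)$, in which $i \in \{1,\ldots,k+1\}$ and $u \in H$ can be chosen freely.

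\smallskip
\emph{Step 3: Independence of \eqref{eq:forced}.} Only the first functional $\alpha_{y_0}(y_1-y_0)$ is not yet written in the coordinates \eqref{eq:iso}. Suppose $s \geq 1$. On $K$ we have $\alpha_{p_{i-1}}(w) = A(w,b_i)-2\alpha_{p_i}(w)$ and $\alpha_{p_s}=0$. Hence $\alpha_{p_0}(w) = A(w,b)$, where $b = \sum_{i=1}^s(-2)^{i-1}b_i \neq 0$. Since $\alpha$ vanishes on the first chain,
$$ \alpha_{y_0}(y_1-y_0) \,=\, \alpha_{y_1}(b)-\alpha_{p_0}(b) \,=\, \alpha_{y_1}(b). $$
So \eqref{eq:forced} evaluates each covector $\alpha_{y_i}$ with $i \geq 1$ on the edges of $y_0,\ldots,y_{k+1}$ at $y_i$, and it also evaluates $\alpha_{y_1}$ on $b$. Our points form an affine basis, so these vectors are linearly independent for each $i$. For $i=k+1$ they are independent modulo $U$. By \eqref{eq:iso}, the functionals \eqref{eq:forced} are independent on $K$.

Now suppose $s=0$, $k \geq 1$ and $n \geq 3$. On $K^+$ we have $\alpha_{p_0}=0$, and so $\ell(y_1,p_0)=-2\ell(p_0,y_1)$. In the first cluster, we replace $\nu(z_0)$ before passing to the limit by
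$$ \delta^{-1}\bigl(\nu(z_0)-2\ell(p_0,c_1)\bigr) \,=\, \delta^{-1}\ell(z_0,z_1) \,\,\to\,\, \alpha_{y_1}(u_1). $$
This replaces the first functional in \eqref{eq:forced} by $\alpha_{y_1}(u_1)$. We take $u_1$ independent of $y_1-y_0$ and $y_2-y_1$. The sums $u_j+u_{j+1}$ remain free, and we again have $2k+2$ functionals that are independent on $K$.

\smallskip
\emph{Step 4: Conclusion.} By Step 1, the functionals $\alpha_{y_i}(u)$ span the duals of $K$ and of $K^+$. We pick the $L-2k$ free functionals one at a time, raising the rank on $K$ for as long as this is possible. This proves (i).

In (ii) we have $L+2 > \dim K$. If $t \geq 1$, then removing $\nu(q_t)$ replaces $K$ by $K^+$. Since $\dim K^+ \leq \dim K+1 \leq L+2$, the same procedure yields functionals that span the dual of $K^+$. If $t=0$, we specialize $c_L=q_0$. Then $\mathcal{F}$ without $\nu(q_0)$ becomes the family $\mathcal{F}$ for $L-1$ points, and (i) applies.

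For $(n,s,t,L)=(2,0,0,1)$ we take $c_1=y_1$. On $K$, the three functionals \eqref{eq:middle} are equivalent to $\alpha_{y_1}(y_1-p_0)$, $\alpha_{y_1}(q_0-y_1)$ and $\alpha_{q_0}(q_0-y_1)$. These are independent by \eqref{eq:iso}.
\end{proof}

\section{The Jacobian has Maximal Rank}
\label{sec5}

We prove Theorem~\ref{thm:rank} by induction on $d$, starting from Example~\ref{ex:plane}. The path will run inside a hyperplane, except for a short chain at each end. Write $d=n+1$ with $n \geq 2$, and $V = H \oplus \CC e$. Let $\zeta$ be the coordinate along $e$. Every $\Omega \in \mathcal{W}(V)$ has a unique expression
$$ \Omega \,\,=\,\, \Theta + \dd\bigl(\zeta\alpha+\tfrac12\zeta^2\beta\bigr) \,\,=\,\, \Theta + \dd\zeta\wedge(\alpha+\zeta\beta) + \zeta\,\dd\alpha, $$
where $\Theta \in \mathcal{W}(H)$, $\alpha$ is a $1$-form as in Section~\ref{sec4}, and $\beta \in H^*$. Indeed, the map $(\Theta,\alpha,\beta) \mapsto \Omega$ is injective, and $N_d = N_n+(n^2+n)+n$.

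Let $\mu_\Theta$ denote the functional $\mu$ for the form $\Theta$ on $H$. Using $\dd\alpha(w,u)=A(w,u)-A(u,w)$, we find for $x,y,w \in H$ that
\begin{equation}\label{eq:split}
\begin{aligned}
\mu(x+he,\,y+h'e)(w) &\,=\, \mu_\Theta(x,y)(w) - \tfrac13 D(x,h;y,h')(w) - \tfrac13(h'-h)(2h+h')\,\beta(w), \\
\mu(x+he,\,y+h'e)(e) &\,=\, \ell(x,y) + \tfrac13(2h+h')\,\beta(y-x).
\end{aligned}
\end{equation}
We call a row $E_j(w)$ \emph{horizontal} if $w \in H$.

Take a sequence \eqref{eq:seq} with $L \geq 1$, and put $M=L+s+t+2$. Give the points $p_i$ and $q_j$ heights $h_i$ and $h'_j$, where $h_0=h'_0=0$. Let $D_i$ and $D'_j$ be the associated functionals of the two chains. With $p_{-1}=c_1$ and $q_{-1}=c_L$, we abbreviate
$$ G_i = \mu_\Theta(p_i,p_{i+1})-\mu_\Theta(p_i,p_{i-1}), \qquad G'_j = \mu_\Theta(q_j,q_{j+1})-\mu_\Theta(q_j,q_{j-1}). $$
Let $B$ be the matrix whose rows are the following functionals of $(\Theta,\alpha)$, for $w$ in a basis of $H$:
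\begin{itemize}
\item[(a)] the $Ln$ rows of $E(p_0,c_1,\ldots,c_L,q_0)$, applied to $\Theta$;
\item[(b)] $G_i(w)-\frac13D_i(w)$ for $0 \leq i<s$, and $G'_j(w)-\frac13D'_j(w)$ for $0 \leq j<t$;
\item[(c)] $\alpha_{p_s}(w)$;
\item[(d)] the $M$ normal functionals of \eqref{eq:seq}.
\end{itemize}
Let $B'$ be the matrix $B$ without the row $\nu(q_t)$.

\begin{lemma}\label{lem:limit}
We have $\rho_d(M) \geq n+\rank B$ and $\rho'_d(M) \geq n+\rank B'$.
\end{lemma}

\begin{proof}
Put $P_i=p_i+h_ie$ and $Q_j=q_j+h'_je$. By \eqref{eq:split}, an edge from $P=x+he$ to $P+\tau e$ satisfies
$$ \mu(P,P+\tau e)(w) = -\tau\bigl(\alpha_x(w)+(h+\tfrac{\tau}{3})\beta(w)\bigr) \qquad\text{and}\qquad \mu(P,P+\tau e)(e)=0. $$
Consider the matrix $E$ of the sequence
$$ P_s+\tau e,\,\,P_s,\ldots,P_0,\,\,c_1,\ldots,c_L,\,\,Q_0,\ldots,Q_t,\,\,Q_t+\tau^2e. $$
Substitute $\beta=3\tau^{-2}\tilde\beta$. Divide the horizontal rows at $P_s$ by $\tau$ and those at $Q_t$ by $\tau^2$, and let $\tau \to \infty$. Up to signs, the limit consists of the rows of $B$ and the $n$ rows $\alpha_{q_t}(w)+\tilde\beta(w)$. Only the latter involve $\tilde\beta$, so the limit has rank $n+\rank B$.

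For the second inequality we use the sequence
$$ P_s+\tau e,\,\,P_s+\tau e,\,\,P_s,\ldots,P_0,\,\,c_1,\ldots,c_L,\,\,Q_0,\ldots,Q_t, $$
which also has $M$ interior points. Substitute $\beta=3\tau^{-1}\tilde\beta$, and divide the horizontal rows at the first two interior points by $\tau$. Up to signs, these tend to $\alpha_{p_s}(w)+2\tilde\beta(w)$ and $\alpha_{p_s}(w)+\tilde\beta(w)$. Together they are equivalent to $\tilde\beta(w)$ and the rows (c). The other rows of $B'$ arise as limits of the remaining rows, as before.
\end{proof}

The rows (a) usually leave a few dimensions of $\mathcal{W}(H)$ undetected. The next lemma shows that the $s$ relations in $\mathcal{F}$ make up for this. It is here that the induction needs $\rho'$ as well as $\rho$.

\begin{lemma}\label{lem:trace}
Assume Theorem~\ref{thm:rank} in dimension $n$. Let $N_n=Ln+\varepsilon$ with $0 \leq \varepsilon<n$, and let $s \leq \varepsilon$. For generic points and heights, the row space of $B'$ contains $Ln+s$ linearly independent functionals that involve only $\Theta$.
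\end{lemma}

\begin{proof}
The rows (a) are independent because $\rho_n(L)=Ln$. This settles the case $s=0$, so let $s \geq 1$. Each $D_0(b_j)$ is a combination of the functionals $\alpha_{p_i}(b_l)$. By Lemma~\ref{lem:chain2}, we can cancel the $\alpha$-part of the row $G_0(b_j)-\frac13D_0(b_j)$ using the rows (b) at $p_1,\ldots,p_{s-1}$, the rows (c), and the normal functionals at $p_1,\ldots,p_s$. What remains is
$$ S_j \,\,=\,\, G_0(b_j) \,+\, \sum_{i=1}^{s-1}\sum_{l=1}^s \gamma_{ijl}\,G_i(b_l) \qquad (1 \leq j \leq s), $$
where the $\gamma_{ijl}$ are rational functions of the heights alone. It suffices to show that (a) and $S_1,\ldots,S_s$ are independent in some limit.

Fix generic heights and generic points $p_0,c_1,\ldots,c_L,q_0$. Since $(L+1)n-1 \geq N_n$, we have $\rho'_n(L+1)=N_n$. Applied to the sequence $p_0,p_0,c_1,\ldots,c_L,q_0$, this says that (a) and the functionals $\mu_\Theta(p_0,c_1)(u)$ span the dual of $\mathcal{W}(H)$. As $s \leq \varepsilon$, there are $u_1,\ldots,u_s \in H$ for which these functionals are independent modulo (a). Now set $b_j=\delta u_j$ and let $\delta \to 0$. Then $G_0 \to -\mu_\Theta(p_0,c_1)$, and $G_i \to 0$ for $0<i<s$. Hence $\delta^{-1}S_j \to -\mu_\Theta(p_0,c_1)(u_j)$, which proves the lemma.
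\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Removing the last point of a sequence removes $d$ rows from $E$. Also, $\rho_d$ is non-decreasing, and $\rho'_d(M+1) \geq \rho_d(M)$. It therefore suffices to prove the two lower bounds for $M=\lfloor N_d/d\rfloor$ and for $M=\lceil N_d/d\rceil$.

Define $L$ and $\varepsilon$ as in Lemma~\ref{lem:trace}, and put $r=M-L$. From $N_n/n=(n-1)(2n+5)/6$ and $N_d/d-N_n/n=(4n+5)/6$ we obtain these values:
$$
\begin{array}{|l|c|c|c|c|c|c|}
\hline
n \bmod 6 & 0 & 1 & 2 & 3 & 4 & 5 \\ \hline
\varepsilon & n/6 & 0 & n/2 & 2n/3 & n/2 & 0 \\ \hline
3r \text{ for } M=\lfloor N_d/d\rfloor & 2n+3 & 2n+1 & 2n+2 & 2n+3 & 2n+4 & 2n+2 \\ \hline
3r \text{ for } M=\lceil N_d/d\rceil & 2n+3 & 2n+4 & 2n+5 & 2n+6 & 2n+4 & 2n+5 \\ \hline
\end{array}
$$
In all cases $2 \leq r \leq n+1$. We choose
$$ s=\min(\varepsilon,\,r-2), \qquad t=r-2-s, \qquad\text{so that}\quad k=n+1-r \geq 0. $$
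The table gives $s=\varepsilon$, except when $M=\lfloor N_d/d\rfloor$ and either $n=2$ or $n \equiv 3 \bmod 6$. In those cases $s=\varepsilon-1$ and $Md<N_d$. Thus we always have
\begin{equation}\label{eq:min}
\min(Md,\,N_d-\varepsilon+s) \,=\, \min(Md,\,N_d).
\end{equation}

We check the hypotheses of Proposition~\ref{prop:residual}. For $n=2$ and $M=3$ we are in the special case $(n,s,t,L)=(2,0,0,1)$. In all other cases $L>2k$. Indeed, $(L,k)=(1,0)$ for $n=2$ and $M=4$; we have $L=3$ and $k \leq 1$ for $n=3$; and $L \geq n+2$ and $k \leq (n+2)/3$ for $n \geq 4$. Outside the special case, $s=0$ occurs only if $\varepsilon=0$. Then $n \geq 5$ and $r \leq n$, so $k \geq 1$.

Now restrict $B$ to the columns that belong to $\alpha$. Set $h_i=\tau^i$ and $h'_j=\tau^j$ for $i,j \geq 1$, and let $\tau \to \infty$. Then $D_{i-1}/h_i \to R(p_{i-1},p_i)$ and $D'_{j-1}/h'_j \to R(q_{j-1},q_j)$. So the rescaled rows (b), (c), (d) tend to the family $\mathcal{F}$. By Proposition~\ref{prop:residual}(i), these columns of $B$ generically have rank at least $\min(F,n^2+n)$. By Lemma~\ref{lem:trace}, the row space of $B$ contains $Ln+s$ independent vectors that are zero in these columns. Both statements hold on dense open subsets of the same affine space of points and heights. With Lemma~\ref{lem:limit} we conclude
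$$ \rho_d(M) \,\geq\, n+\rank B \,\geq\, n+Ln+s+\min(F,\,n^2+n) \,=\, \min(Md,\,N_d-\varepsilon+s). $$
By \eqref{eq:min}, this is the bound we want for $\rho_d(M)$.

If $Md \leq N_d$, then $\rho'_d(M) \geq n+\rank B-1 \geq Md-1$. If $Md>N_d$, then $s=\varepsilon$ and $F>n^2+n$. Proposition~\ref{prop:residual}(ii) shows that the $\alpha$-columns of $B'$ have rank $n^2+n$. Therefore $\rho'_d(M) \geq n+Ln+\varepsilon+n^2+n=N_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
By Lemma~\ref{lem:jac} and Theorem~\ref{thm:rank}, the generic rank of the Jacobian of $\varphi_m$ is $d+\min((m-1)d,N_d)=\min(md,\lambda_d)$. Now apply Lemma~\ref{lem:shuffle}.
\end{proof}

\begin{corollary}\label{cor:finite}
A generic path with $m$ steps is determined up to finitely many choices by its third signature if and only if $m \leq (d+1)(2d+1)/6$. The equality $\mathcal{L}_{d,3,m}=\mathcal{U}_{d,3}$ holds if and only if $m \geq (d+1)(2d+1)/6$.
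\end{corollary}

The method for sampling generic dictionaries in \cite[Example 2.3]{PSS} assumed the second statement. It is now unconditional.

\section{Generic Long Paths are Identifiable}
\label{sec6}

We now turn the rank statement into uniqueness. The key point is that the tangent space to the image of $\varphi_m$ reveals the direction of the last step. For $X=(v_1,\ldots,v_m)$, let $T_X$ be the image of the Jacobian of $\varphi_m$ at $X$, multiplied on the left by $\varphi_m(X)^{-1}$. This is a subspace of the truncated tensor algebra. Moving $v_m$ in a direction $w$, and using the formula for the derivative of the exponential, we see that
\begin{equation}\label{eq:last}
w-\tfrac12[v_m,w]+\tfrac16[v_m,[v_m,w]] \,\in\, T_X \qquad\text{for all } w \in V.
\end{equation}
In particular $v_m \in T_X$. For $m \geq 2$, rescaling the step $u=v_{m-1}$ gives
\begin{equation}\label{eq:previous}
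\exp(-v_m)\,u\,\exp(v_m) \,=\, u-[v_m,u]+\tfrac12[v_m,[v_m,u]] \,\in\, T_X .
\end{equation}

\begin{lemma}\label{lem:line}
If $(m+1)d \leq \lambda_d+1$ and $X$ is generic, then $\dim T_X=md$ and $T_X \cap V=\CC v_m$.
\end{lemma}

\begin{proof}
The first claim was shown in the proof of Theorem~\ref{thm:dim}. Append a zero step to $X$. Then $T_{(X,0)}=T_X+V$. Read backwards, the vertices of the new path form a sequence with $m$ interior points whose first two points agree. Up to translation it is a generic such sequence. Our hypothesis says that $md-1 \leq N_d$. Lemma~\ref{lem:jac} and Theorem~\ref{thm:rank} give
$$ \dim(T_X+V) \,=\, d+\rho'_d(m) \,=\, md+d-1. $$
Hence $T_X \cap V$ is a line, and this line contains $v_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
By Lemma~\ref{lem:shuffle}, it suffices to show that a generic $X$ is the only point in its fiber under $\varphi_m$. We use induction on $m$. The case $m=1$ is clear, so let $m \geq 2$.

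Choose a dense open set $O \subset \CC^{d \times m}$ on which three conditions hold: the conclusions of Lemma~\ref{lem:line} are valid, the steps $v_{m-1}$ and $v_m$ are linearly independent, and $(v_1,\ldots,v_{m-1})$ is alone in its fiber under $\varphi_{m-1}$. The closure $Z$ of the image of $\varphi_m$ has dimension $md$, and the image of the complement of $O$ has smaller dimension. So, for generic $X$, the point $g=\varphi_m(X)$ is a smooth point of $Z$ and its entire fiber lies in $O$.

Let $Y$ be any point of that fiber. The Jacobians at $X$ and at $Y$ both map onto the tangent space of $Z$ at $g$. Hence $T_Y=T_X$. Write $v=v_m$ and $u=v_{m-1}$. By Lemma~\ref{lem:line}, the last step of $Y$ equals $\kappa v$ for some scalar $\kappa$. We apply \eqref{eq:last} with $w=u$ to both $X$ and $Y$, and we apply \eqref{eq:previous} to $X$. This gives three elements of $T_X$. Their coefficients with respect to $u$, $-\frac12[v,u]$ and $\frac16[v,[v,u]]$ are the rows of a matrix with determinant
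$$ \det\begin{bmatrix} 1 & 1 & 1 \\ 1 & \kappa & \kappa^2 \\ 1 & 2 & 3 \end{bmatrix} \,=\, -(\kappa-1)^2. $$
If $\kappa \neq 1$, then $u \in T_X \cap V=\CC v$, contrary to the choice of $O$. So $X$ and $Y$ have the same last step. After cancelling $\exp(v)$, their first $m-1$ steps have the same image under $\varphi_{m-1}$. By the choice of $O$, we conclude that $Y=X$.
\end{proof}

\begin{corollary}\label{cor:full}
Suppose that $d \in \{2,3\}$ or that $d$ is coprime to $6$. For every $m$ with $md<\lambda_d$, a generic piecewise linear path in $\RR^d$ with $m$ steps is uniquely determined, among such paths, by its third signature.
\end{corollary}

\begin{proof}
If $d$ is coprime to $6$, then $d$ divides $\lambda_d$. If $d \in \{2,3\}$, then $d$ divides $\lambda_d+1$. In both cases $md<\lambda_d$ implies $(m+1)d \leq \lambda_d+1$.
\end{proof}

For piecewise linear paths at order three, the only instances of \cite[Conjecture 6.12]{AFS} not covered here are $m=\lfloor\lambda_d/d\rfloor$ with $d \geq 4$ divisible by $2$ or $3$. The smallest is $(d,m)=(4,7)$. In these cases the generic fiber is finite by Corollary~\ref{cor:finite}. However, $T_X \cap V$ has dimension at least two, so it no longer singles out the last step.

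\end{document}
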